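\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Perfect reconstruction of gene networks: A finite-size analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regulation of a gene can be modelled by a diluted perceptron with discrete couplings. For noiseless data, the replica method predicts that the couplings become identifiable at a first-order transition, when the number of expression patterns reaches $\alpha_cN$ for $N$ candidate regulators. We determine the next order rigorously. The number of patterns needed for perfect reconstruction equals $\alpha_cN$ plus a centred Gaussian term of order $\sqrt N$, whose variance is explicit. The proof treats binary patterns and the exact threshold rule. Its only hypothesis is that a function of one variable has a unique, non-degenerate maximum, and we verify this for all sufficiently diluted ternary generators and for the Ising perceptron. Below the transition we obtain a central limit theorem for the entropy.
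\end{abstract}

\maketitle

\section{Introduction}

The expression of a gene is controlled by a small set of activators and repressors. To find this set from expression data, one has to select a few regulators out of many candidates, and the number of available measurements is usually the limiting resource. It is therefore useful to know, at least for well-defined artificial data, how many measurements determine the regulators completely, and how much this number varies between data sets.

Braunstein, Pagnani, Weigt and Zecchina \cite{BPWZ} studied the first question for a threshold model with discrete couplings. They compared pair correlations with belief propagation, and explained the advantage of the latter by a replica-symmetric calculation of the entropy of the coupling vectors compatible with the data. For noiseless data this calculation predicts a jump to perfect reconstruction. With $0.5\%$ of non-zero couplings, and with the dilution taken into account, the jump lies at about $0.053$ patterns per candidate regulator. The calculation is not rigorous, and it concerns the leading order in the number $N$ of candidates.

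Related results in the literature fall into three classes. The first concerns the location of the transition. For Ising couplings, the transition was proposed by Gardner and Derrida \cite{GD} and located at $\alpha_c\simeq1.245$ by the replica method \cite{Gy,STS}. First-moment arguments give uniqueness of the solution above $1.448$ \cite{BL,LR}. Barbier {\it et al.} \cite{BKMMZ} proved the replica-symmetric formula for Bayes-optimal generalised linear models with independent couplings, which locates the transition to asymptotically vanishing error. This is the rigorous result closest to ours. It determines the entropy up to $o(N)$.

A second class concerns perceptrons which store random outputs. Their free energy \cite{OAI} and the isolation of their solutions \cite{GL} were obtained recently. For {\it symmetric} constraints, the critical window and the fluctuations of the free energy are known as well \cite{Al,SS,DGHL}. These finer results use the fact that the barycentre of the solutions vanishes, which is false in our problem. The third class consists of central limit theorems for spin glasses with pair interactions, at high temperature \cite{GT} or on the Nishimori line \cite{CCM}.

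To resolve the reconstruction transition, three difficulties have to be overcome:
\begin{itemize}
\item[{\it (i)}] The mean entropy is needed with an error $o(\sqrt N)$, which is below the size of its fluctuations.
\item[{\it (ii)}] The output is a discontinuous function of a lattice variable, so standard smoothing and universality estimates are too coarse.
\item[{\it (iii)}] Two phases coexist inside the window, and the overlap with the generator does not concentrate.
\end{itemize}

In this paper we prove that the window is Gaussian, that it is centred at the replica prediction, and that its width is given by scalar integrals. Several ingredients are borrowed. The leading order is obtained by the Hamilton--Jacobi method of Mourrat \cite{Mo,CMX}. The interpolation of a characteristic function along a line of constant overlap is due to Guerra and Toninelli \cite{GT}. Coupling a measure to Gaussian noise by stochastic localisation goes back to Eldan \cite{El}; see \cite{LZ} for related Bayesian arguments, and \cite{BHLLR} for another use of side information to bound overlaps. The new steps are an inequality which excludes intermediate overlaps at the transition itself (Lemma~\ref{l:tail} and Proposition~\ref{p:gap}), and a self-improving bound on the overlap fluctuations (Lemma~\ref{l:overlap} and Proposition~\ref{p:rate}).

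Section~\ref{s:problem} defines the problem and states the result. Section~\ref{s:tools} studies the response of the posterior to one more pattern and to an auxiliary Gaussian signal. These estimates are combined in Sec.~\ref{s:analysis}, which contains the proof of the theorem. The last section lists what remains open.

\section{The network inference problem}
\label{s:problem}

\subsection{The data generator}

Fix $k_1>0$ and $k_2\ge0$ with $k_0=1-k_1-k_2\ge0$. Let $\cJ$ be the set of vectors in $\{0,\pm1,\pm2\}^N$ having exactly $K_j=k_jN+O(1)$ entries of modulus $j$, with $K_j=0$ if $k_j=0$. Prescribed numbers of weak and strong links are also used in the numerical tests of \cite{BPWZ}. We take $K_1$ odd, so that no ties occur. The generator $J^0$ is uniform on $\cJ$, the patterns $x^1,x^2,\ldots$ are independent and uniform on $\{\pm1\}^N$, and the target gene has expression
\begin{equation}
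y^\mu=\sign(J^0\cdot x^\mu).
\end{equation}
A vector $J$ is {\it error-free} if $y^\mu J\cdot x^\mu>0$ for all $\mu\le M$. Let $Z_M$ be the number of error-free vectors in $\cJ$, and let
\begin{equation}
M_*=\min\{M:\ Z_M=1\}.
\end{equation}
The posterior is uniform on the error-free vectors. Hence the best algorithm returns $J^0$ with probability $\E[1/Z_M]$.

\subsection{The replica-symmetric entropy}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\zeta$ denote a standard normal variable. For $0\le u<1$, take an independent $a\sim\mathcal N(0,u/(1-u))$, put $y=\sign(a+\zeta)$, and define
\begin{equation}
\label{e:out}
h(u)=-\E\ln\Phi(ya),\qquad v_{\rm out}(u)=\Var\ln\Phi(ya),\qquad A(u)=-2h'(u).
\end{equation}
We set $h(1)=0$. Next, let $\rho$ be the symmetric law giving probability $k_j$ to $|J|=j$, and let $s_0$ be its entropy. For independent copies $T,T'$ of $J/\sqrt{k_1+4k_2}$, $J\sim\rho$, put
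\begin{equation}
\mathcal L_r=\ln\E_{T'}e^{(rT+\sqrt r\zeta)T'-rT'^2/2},\qquad
\psi(r)=\E\mathcal L_r,\qquad v_{\rm in}(r)=\E\Var(\mathcal L_r\,|\,T).
\end{equation}
The entropy and the threshold predicted by the replica method are
\begin{equation}
\label{e:rs}
s(\alpha)=\max_{0\le u\le1}\{\Sigma(u)-\alpha h(u)\},\qquad
\alpha_c=\max_{0\le u<1}\frac{\Sigma(u)}{h(u)},\qquad
\Sigma(u)=\inf_{r\ge0}\Big\{s_0+\psi(r)-\frac{ru}2\Big\}.
\end{equation}
For $k_2=0$ this corresponds to the zero-energy solution of \cite{BPWZ} at $n_{eff}=k_1$.

We recall some standard facts on the observation $\sqrt rT+\zeta$ \cite{GWSV}. The conditional entropy of $T$ is $H_r=s_0+\psi(r)-r/2\le Ce^{-cr}$. The function $u(r)=2\psi'(r)$ is one minus the mean posterior variance, and $u'(r)>0$ is the mean square of this variance. Writing $r(u)$ for the inverse function, we get
\begin{equation}
\label{e:sigma}
\Sigma'(u)=-\frac{r(u)}2,\qquad 0\le\Sigma(u)\le C(1-u)\ln\frac e{1-u}.
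\end{equation}
Lemma~\ref{l:scalar} below gives $h(u)\ge\sqrt{1-u}\,\ln2$, so the maximum defining $\alpha_c$ is attained.

We call $\alpha\in(0,\alpha_c]$ {\it regular} if $\Sigma-\alpha h$ has a unique maximiser $q$ in $[0,1)$, and its second derivative at $q$ is negative. Since $\Sigma'(0)=0>h'(0)$, we have $q>0$. We then put
\begin{equation}
\label{e:var}
\cV(\alpha)=v_{\rm in}(r)+\alpha\,v_{\rm out}(q)-rq,\qquad r=\alpha A(q).
\end{equation}

\subsection{The main result}

\begin{theorem}
At every regular $\alpha$ we have $\cV(\alpha)>0$, and the following holds as $N\to\infty$.
\begin{itemize}
\item[(a)] If $\alpha_c$ is regular, then
\begin{equation}
\label{e:main}
\frac{M_*-\alpha_cN}{\sqrt N}\Rightarrow\mathcal N(0,w_c^2),\qquad
w_c=\frac{\sqrt{\cV(\alpha_c)}}{h(q)}.
\end{equation}
With $M=\lfloor\alpha_cN+z\sqrt N\rfloor$ patterns, the optimal probability of perfect reconstruction tends to $\Phi(z/w_c)$. For a fixed number of target genes, with independent generators acting on the same patterns, the limits in Eq.~(\ref{e:main}) are independent.
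\item[(b)] If moreover $k_2=0$ and $k_1<2/3$, then Eq.~(\ref{e:main}) also holds for the first $M$ at which $J^0$ is the unique sparsest error-free vector in $\{0,\pm1\}^N$.
\item[(c)] If $\alpha<\alpha_c$ is regular and $M/N\to\alpha$, then
$[\ln Z_M-Ns(M/N)]/\sqrt N\Rightarrow\mathcal N(0,\cV(\alpha))$.
\item[(d)] The value $\alpha_c$ is regular for $k_2=0$ and all sufficiently small $k_1$, and also for $k_1=1$. For any $k_1,k_2$ and $\alpha_1>0$, all but finitely many $\alpha\in[\alpha_1,\alpha_c]$ are regular.
\end{itemize}
\end{theorem}

The estimator in (b) is the one selected at zero energy by an infinitely strong diluting field. It does not need to know $K_1$. The case $k_1=1$ of (a) gives the window of Gy\"orgyi's transition to perfect generalisation.

\section{Inference with an auxiliary signal}
\label{s:tools}

From here on we identify $J\in\cJ$ with the unit vector $\sigma=J/|J|$. The constants $C,c>0$ may depend on $k_1,k_2$, on upper bounds for $M/N$ and $t/N$, and on a compact subinterval of $(0,1)$ containing $u$.

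\subsection{The enlarged ensemble}

Besides $M$ patterns and their outputs, we let the observer see $Y_t=t\sigma^0+W_t$, where $W_t$ is a Brownian motion in $\mathbb R^N$. Write $\pi$ for the posterior, $\langle\cdot\rangle$ for its average, $m=\langle\sigma\rangle$ and $Q=|m|^2$. Define
\begin{equation}
S(M,t)=\ln\sum_{\sigma\in\cJ\ \text{error-free}}e^{\sigma\cdot Y_t-t}.
\end{equation}
Then $S(M,0)=\ln Z_M$ and $-\ln\pi(\sigma^0)=S-\sigma^0\cdot W_t$. Given the observations, $\sigma^0$ and independent samples $\sigma^1,\sigma^2,\ldots$ from $\pi$ are identically distributed and independent. This is the Nishimori property. We put
\[
R=\sigma^0\cdot\sigma^1,\qquad V=V_u(M,t)=\E(R-u)^2,\qquad \bar S=\E S,\qquad\bar Q=\E Q=\E R.
\]
Both $Q$ and $m\cdot\sigma^0$ are conditional expectations of $R$, so they are at least as close to $u$ in $L^1$ and $L^2$.

The innovation $\tilde W_t=Y_t-\int_0^tm\,dt'$ is a Brownian motion for the observer. It\^o's formula gives $d\pi(\sigma)=\pi(\sigma)(\sigma-m)\cdot d\tilde W$. Thus $Q$ is a submartingale, and
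\begin{equation}
\label{e:ito}
dS=m\cdot d\tilde W-\frac{1-Q}2\,dt,\qquad
0\le\partial_t\bar Q=\E\,{\rm tr}\,[\Cov_\pi(\sigma)^2]\le V,\qquad |\partial_tV|\le4V.
\end{equation}
A further pattern $(x,y)$ changes $S$ by $\ln p_y$, where $p_y=\pi\{\sign(\sigma\cdot x)=y\}$. As $p$ is the conditional law of $y$, we have $\Prob(p_y\le\epsilon)\le2\epsilon$, and all moments of $\ln p_y$ are bounded. Conditioning reduces entropy and mean-square error. Therefore $\bar S$ is Lipschitz and convex in each argument, and $\bar Q$ is non-decreasing in each argument.

Write $Y_t=t\sigma^0+\sqrt tW$ with a standard Gaussian vector $W$. Signed permutations act transitively on $\cJ$, so we may fix $\sigma^0$ when computing variances. The Efron--Stein inequality for the patterns and the Poincar\'e inequality for $W$ give
\begin{equation}
\label{e:conc}
\Var S\le CN.
\end{equation}

Finally, consider $M=0$. The law of $J^0$ is $\rho^{\otimes N}$ conditioned on an event of probability at least $N^{-C}$. The density of $Y_t$, divided by its density for independent couplings, is thus at most $N^C$. Like any likelihood ratio, it is below $e^{-z}$ with probability at most $e^{-z}$. Hence, with an error measured in $L^1$,
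\begin{equation}
\label{e:initial}
S(0,t)=Ns_0-\frac t2+\sum_{i=1}^N\mathcal L_r^{(i)}+O(\ln N),\qquad r=\frac tN+O(N^{-1}).
\end{equation}
Given $J^0$, the terms are independent and their laws depend only on $|J_i^0|$. The sum has mean $N\psi(r)+O(1)$, and it is asymptotically normal with variance $Nv_{\rm in}(r)$.

\subsection{The effect of new patterns}

We start with the scalar functions. In the notation of Eq.~(\ref{e:out}), let
\[
h(u,v)=-\E\ln\Phi\Big(y\,\frac{a+v\zeta}{\sqrt{1-v^2}}\Big),\qquad 0\le v<1,
\]
so that $h(u,0)=h(u)$.

\begin{lemma}
\label{l:scalar}
We have $A(u)=B(u)/\sqrt{1-u}$, where $B$ is smooth and increasing, $B(0)=2/\pi$, and $B'/B\le1/(4\sqrt u)$. Consequently $h$ is concave, $(1-u)A(u)\le h(u)$, and $h(u)/\sqrt{1-u}$ is increasing. Moreover,
\begin{equation}
\label{e:decay}
h(u,v)\ge\frac{(1-v)\,h(u)}{\sqrt{1-v^2}}.
\end{equation}
\end{lemma}

\begin{proof}
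Put $b(z)=\varphi(z)/\Phi(z)+\varphi(z)/\Phi(-z)$ and $B(u)=\E b(\sqrt u\zeta)/\sqrt{2\pi}$. The function $\varphi/\Phi$ is convex with derivative in $(-1,0)$ \cite{Sa}. So $b$ is even and convex with $|b'|<1$, which gives the stated properties of $B$.

For standard Gaussians $z,z'$ with correlation $\tau$, let $F(\kappa,\tau)=-\E\ln\Phi(\kappa z'\sign z)$. The derivative in $\tau$ is the mean of the mixed derivative in $z,z'$, which is concentrated on $z=0$. This gives
\[
\partial_\tau F=-\kappa\,B\big(\kappa^2(1-\tau^2)\big).
\]
Cross-entropy is minimised by the true conditional law, so $h(u)=\min_\kappa F(\kappa,\sqrt u)$, with minimiser $\kappa^2=u/(1-u)$. Differentiation yields the formula for $A$. Integrating it, we find $h(u)\ge B(u)\sqrt{1-u}$, and the three consequences follow.

Now let $u_1=u+v^2(1-u)$ and $w=u+v(1-u)$. Then $h(u,v)=F(\kappa,w/\sqrt{u_1})$ with $\kappa^2=u_1/(1-u_1)$. Integrate $\partial_\tau F$ from $\sqrt{u_1}$ to $w/\sqrt{u_1}$. On this interval the argument of $B$ is at most $u_1$, so
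\[
h(u,v)\ge h(u_1)-A(u_1)(w-u_1)\ge h(u_1)\frac{1-w}{1-u_1}=\frac{h(u_1)}{1+v}\ge h(u)\frac{\sqrt{1-v^2}}{1+v}.\qedhere
\]
\end{proof}

The Berry--Esseen error $N^{-1/2}$ per pattern is too large for our purpose. The next estimate improves it.

\begin{lemma}
\label{l:lattice}
Let $m$ lie in the convex hull of $\cJ$, and let $|f^{(j)}(z)|\le\Gamma(1+|z|)^C$ for $0\le j\le6$. Let $\chi$ be $1$, or $\sign(\sigma^1\cdot x)$, or $\sign(\sigma^1\cdot x)\sign(\sigma^2\cdot x)$, where $\sigma^1,\sigma^2\in\cJ$. In the last case assume $|\sigma^1\cdot\sigma^2|\le1-c$. Replacing the binary $x$ by a standard Gaussian vector changes $\E[\chi f(m\cdot x)]$ by at most $C\Gamma(\ln N)^C/N$.
\end{lemma}

\begin{proof}
We treat two signs; the other cases use the same argument with fewer integrals. First take $f(z)=e^{i\tau z}$ and put $U=(1+|\tau|)\ln N$. We claim that the error is $O(U^4\ln^2N/N)$, and may assume $U^4\le N$. For odd $n$ and real $z$,
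\[
\sign n=\frac2\pi\int_0^{\pi/2}\frac{\sin n\theta}{\sin\theta}\,d\theta,\qquad
\sign z=\frac2\pi\int_0^\infty\frac{\sin z\theta}\theta\,d\theta.
\]
Apply these to $J^1\cdot x$ and $J^2\cdot x$, discarding the negligible range $\theta<N^{-5}$. With $j_i=(J_i^1,J_i^2)$, the binary expectation becomes an integral of $\prod_i\cos(\theta\cdot j_i+\tau m_i)$ over $[-\pi/2,\pi/2]^2$. Its kernel $-1/(\pi^2\sin\theta_1\sin\theta_2)$ has absolute mass $O(\ln^2N)$.

For $|\theta|\le U/\sqrt N$, the product differs from its Gaussian counterpart by $O(U^4/N)$, since $m_i=O(N^{-1/2})$. The two kernels differ there by a factor $1+O(U^2/N)$. Outside this disc the Gaussian integral is negligible, because $J^1$ and $J^2$ are uniformly non-parallel.

The modulus of the product is at most $\exp\{\tau^2/2-\frac14\sum_i\sin^2(\theta\cdot j_i)\}$. Consider the values taken by $j_i$ at least $c'N$ times, for small $c'$. They include two linearly independent vectors, a vector with first entry $\pm1$, and a vector with second entry $\pm1$. The common zeros of the corresponding functions $\sin(\theta\cdot j)$ in the square form a finite set $\mathcal Z$, which meets the axes only at the origin. There are finitely many possible sets of values, so $\sum_i\sin^2(\theta\cdot j_i)\ge cN\,{\rm dist}(\theta,\mathcal Z)^2$. The discs of radius $U/\sqrt N$ around the non-zero points of $\mathcal Z$ contribute $O(U^2/N)$, and elsewhere the product is $O(N^{-10})$. This proves the claim.

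A general $f$ may be cut off smoothly at $|z|=\ln N$, by Hoeffding's inequality. Then $\int|\hat f(\tau)|(1+|\tau|)^4d\tau\le C\Gamma(\ln N)^C$, and Fourier inversion completes the proof.
\end{proof}

We shall repeatedly use the following observation. If a function of a non-degenerate Gaussian vector has a finite moment of some order larger than one, then its mean depends smoothly on the covariance matrix near the given one. To see this, differentiate the density and apply H\"older's inequality.

\begin{lemma}
\label{l:pattern}
There is $c_0\in(0,1/2)$ with the following property. For any probability $\pi$ on $\cJ$, put $V_\pi=\langle(\sigma^1\cdot\sigma^2-u)^2\rangle$, $g_y=\Phi(y\,m\cdot x/\sqrt{1-u})$ and $e_N=N^{-1/2-c_0}$. If $y$ has law $p$ given $x$, then
\begin{align}
\E_{x,y}\ln p_y&=-h(u)+\tfrac12A(u)(Q-u)+O(V_\pi+e_N),\label{e:mean}\\
\E_{x,y}(\ln p_y-\ln g_y)^2&\le C(V_\pi+e_N)^{1/3},\label{e:pg}\\
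\E_{x,y}(\ln p_y+h(u))^2&=v_{\rm out}(u)+O\big((V_\pi+e_N)^{1/6}\big).\label{e:second}
\end{align}
\end{lemma}

\begin{proof}
All terms are bounded, so we may assume that $V_\pi$ is small. For Gaussian $x$, the mean of $-\ln g_{\sign(\sigma\cdot x)}$ is a bounded function $F(Q,m\cdot\sigma)$, smooth near $(u,u)$. We have $F(Q,Q)\ge h(Q)$ with equality at $Q=u$, so its slope along the diagonal is $h'(u)$. Expand $F$, use $\langle m\cdot\sigma\rangle=Q$, and apply Lemma~\ref{l:lattice}. This proves Eq.~(\ref{e:mean}) with $\ln g_y$ in place of $\ln p_y$. We now show that
\begin{equation}
\label{e:kl}
\E_x\KL(p\|g)\le C(V_\pi+e_N).
\end{equation}

Fix a small $\eta$. The vectors with $|m\cdot\sigma-u|>\eta$ have mass $O(V_\pi)$. By convexity of $\KL$, and since $\E_x|\ln g_\pm|\le C$, we may remove them at a cost $O(V_\pi)$. Call the conditioned measure $\pi'$ and its prediction $p'$; we leave $m$ and $g$ unchanged. Choose $\theta<1/2$ with $\theta/u>1/2$. Let $\omega$ be a smooth cutoff in $a=m\cdot x/\sqrt{1-u}$, equal to one for $|a|\le\sqrt{2\theta\ln N}-1$ and to zero for $|a|\ge\sqrt{2\theta\ln N}$. Then
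\[
\KL(p'\|g)\le\omega\Big(\sum_y\frac{p_y'^2}{g_y}-1\Big)-(1-\omega)\sum_yp'_y\ln g_y.
\]
In the second term we pass to Gaussian $x$ by Lemma~\ref{l:lattice}. Given $a$, the sign of $\sigma\cdot x$ then differs from that of $a$ with probability $\Phi(-(1+O(\eta))|a|)$. Since $a$ has variance $Q/(1-u)$, this term has mean at most $N^{-\theta/u+O(\eta)+o(1)}$. For small $\eta$ and $c_0$, this is $O(e_N)$.

The sum in the first term is the average over $\pi'\otimes\pi'$ of $\sum_y1\{\sign(\sigma^1\cdot x)=\sign(\sigma^2\cdot x)=y\}/g_y$. Call its Gaussian mean $\mathcal K(Q,m\cdot\sigma^1,m\cdot\sigma^2,\sigma^1\cdot\sigma^2)$. At $Q=m\cdot\sigma^1=u$, the variable $1/g_{\sign(\sigma^1\cdot x)}$ has a finite moment of order slightly above one, because $\E g_\pm^{-\epsilon}<\infty$ for small $\epsilon$. So its mean is bounded on the support of $\pi'$, and $\mathcal K$ is bounded there and smooth near $(u,u,u,u)$.

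Pairs with $|\sigma^1\cdot\sigma^2-u|>\eta$ have mass $O(V_\pi)$. For them we drop the condition on $\sigma^2$ and use Lemma~\ref{l:lattice} with one sign; they contribute $O(V_\pi)$. For the other pairs, the same lemma allows the passage to Gaussian $x$ at a cost $N^{\theta-1+o(1)}=O(e_N)$. As the bracket is non-negative, we may then remove $\omega$. We are left with $\langle\mathcal K\rangle_{\pi'\otimes\pi'}-1$. All four arguments of $\mathcal K$ have mean $Q+O(V_\pi)$. Also $\mathcal K(Q,Q,Q,Q)\ge1$ by the Cauchy--Schwarz inequality, with equality at $Q=u$. The linear terms of the expansion therefore cancel up to $O(V_\pi)$, and Eq.~(\ref{e:kl}) follows.

This proves Eq.~(\ref{e:mean}). By Pinsker's inequality, $\E|\ln(p_y/g_y)|\le C(V_\pi+e_N)^{1/2}$. Interpolation with the bounded fourth moment gives Eq.~(\ref{e:pg}). Equation~(\ref{e:second}) follows from it and from Lemma~\ref{l:lattice} applied to $(\ln g_y+h(u))^2$.
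\end{proof}

The last two lemmas of this subsection describe how patterns eliminate wrong vectors.

\begin{lemma}
\label{l:survival}
Let $w=u+v(1-u)$ with $0\le v\le1-c$, and fix a small $\eta>0$. Let $m$ lie in the convex hull of $\cJ$, and let $\nu$ be a finite measure on $\mathcal A\subset\cJ$. Assume that $|m|^2$, $m\cdot\sigma^0$ and $m\cdot\sigma$ are within $\eta$ of $u$, and that $|\sigma\cdot\sigma^0-w|\le\eta$, for all $\sigma\in\mathcal A$. As $k,N\to\infty$, with probability tending to one, the vectors that agree with $\sigma^0$ on $k$ fresh patterns have mass at most
\[
\nu(\mathcal A)\,e^{-k[h(u,v)-C\eta]}.
\]
For $v=0$ the condition on $\sigma\cdot\sigma^0$ may be replaced by $\sigma\cdot\sigma^0\le u+\eta$.
\end{lemma}

\begin{proof}
With $y=\sign(\sigma^0\cdot x)$, put
\[
\hat g=\eta'+\Phi\Big(y\,\frac{((1-v)m+v\sigma^0)\cdot x}{\sqrt{(1-u)(1-v^2)}}\Big).
\]
For Gaussian $x$ and $\eta=\eta'=0$, this is the conditional probability of agreement given $m\cdot x$ and $\sigma^0\cdot x$. By smoothness in the covariance, for small enough $\eta'>0$,
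\[
\E\big[1\{\text{agree}\}/\hat g\big]\le1+C\eta,\qquad\E\ln\hat g\le-h(u,v)+C\eta.
\]
For $v=0$ the first expectation increases with $\sigma\cdot\sigma^0$, by Slepian's inequality conditional on $m\cdot x$. Both integrands are bounded, so the central limit theorem transfers these bounds to binary $x$, uniformly in the vectors. Apply Markov's inequality to $\sum_\sigma\nu(\sigma)\prod_\mu(1\{\text{agree on }\mu\}/\hat g_\mu)$, and the law of large numbers to $\sum_\mu\ln\hat g_\mu$.
\end{proof}

\begin{lemma}
\label{l:isolated}
If $M\ge cN$, there is $\eta_1>0$ such that, with probability tending to one, every error-free $J\in\{0,\pm1,\pm2\}^N$ other than $J^0$ differs from $J^0$ in more than $\eta_1N$ entries.
\end{lemma}

\begin{proof}
This is the classical first-moment argument \cite{BL}. Suppose that $J$ and $J^0$ differ in $j\le\eta_1N$ entries. Write $J^0\cdot x=T+U$ and $J\cdot x=T+U'$, where $T$ collects the common entries. By the Paley--Zygmund and Chebyshev inequalities, with probability at least $c$ we have $|U-U'|\ge\sqrt j/2$ and $|U|,|U'|\le C\sqrt N$. An error occurs if $-T$ lies between $U$ (excluded) and $U'$ (included). At least $|U-U'|/2$ of these values have the parity of $T$. Each has probability at least $c/\sqrt N$, because $T$ contains at least $cN$ terms of modulus one. So $J$ is error-free with probability at most $e^{-c\sqrt{jN}}$. For small $\eta_1$, the sum $\sum_{1\le j\le\eta_1N}(4eN/j)^je^{-c\sqrt{jN}}$ tends to zero.
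\end{proof}

\subsection{The effect of the auxiliary signal}

The change of $S$ with $t$ controls the overlap in two ways. For $\ell>0$, define
\[
\Delta(\sigma)=\E_W\ln\sum_\tau\pi(\tau)\,e^{\sqrt\ell\,W\cdot\tau-\ell(1-\sigma\cdot\tau)}.
\]
For the posterior, $\Delta(\sigma^0)$ is the conditional mean of $S(M,t+\ell)-S(M,t)$, given $\sigma^0$ and the present observations.

\begin{lemma}
\label{l:tail}
For every probability $\pi$ on $\cJ$ and every $\sigma^0\in\cJ$,
\begin{equation}
\sum_\sigma\pi(\sigma)\exp\Big\{-\frac{\ell(1-\sigma^0\cdot\sigma)+\Delta(\sigma^0)+\Delta(\sigma)}2\Big\}\le1.
\end{equation}
\end{lemma}

\begin{proof}
Take $\nu\ll\pi$, draw $\tau$ from $\nu$, and observe $Y_s=s\tau+W_s$ for $s\le\ell$. Let $I$ be the mutual information between $\tau$ and this path, $m_s$ the conditional mean, and $\tilde W$ the innovation. By Duncan's formula, which is the mean of the first identity in Eq.~(\ref{e:ito}) for the prior $\nu$,
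\[
\E[\tilde W_\ell\cdot\tau]=\int_0^\ell(1-\E|m_s|^2)\,ds=2I.
\]
Let $X$ be a function of the path. Using the conditional law of $\tau$ given $X$ in the Gibbs variational principle, we get
\[
\E\ln\sum_{\tau'}\pi(\tau')e^{H(\tau',X)}\ge\E H(\tau,X)-I-\KL(\nu\|\pi)
\]
for any $H$. We apply this first with $X=\tilde W_\ell$, which has the law of $\sqrt\ell W$, and then with $X=Y_\ell$. The results are
\[
\Delta(\sigma^0)\ge I-\ell\,\E(1-\sigma^0\cdot\tau)-\KL(\nu\|\pi),\qquad
\E\Delta(\tau)\ge-I-\KL(\nu\|\pi).
\]
The unknown $I$ cancels in the sum. Optimising over $\nu$ gives the claim.
\end{proof}

The second bound is two-sided. With $\gamma=0$ it would follow from Eq.~(\ref{e:conc}) by a convexity argument. The small gain in the exponent is what takes us below the scale $\sqrt N$.

\begin{lemma}
\label{l:overlap}
Let $0<\gamma\le1/8$ and $16\sqrt N\le d\le t$. Put $\delta=(\sqrt N/d)^{1/2}$ and $\ell=d\delta^{1+\gamma}$. Suppose that $|\bar Q(M',t')-u|\le\epsilon$ for $|t'-t|\le2\ell$ and non-negative $M'\in\{M-1,M\}$. Then
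\[
V_u(M,t)\le C(\epsilon^2+\delta^{2+2\gamma}).
\]
\end{lemma}

\begin{proof}
We may assume $\epsilon\le1$. Couple different times by using the same $W$ in $Y_t=t\sigma^0+\sqrt tW$. For $t'=t+j$ with $j=\pm\ell$, put $\kappa=\sqrt{t'}-\sqrt t$ and $\xi(\sigma)=(Y_t\cdot\sigma-t)/\sqrt t$. A direct calculation gives $S(M,t')-S(M,t)+j/2=G(\sigma^0)$, where
\[
G(\tau)=\ln\big\langle e^{H(\tau,\sigma)}\big\rangle,\qquad
H(\tau,\sigma)=\frac j2\,\tau\cdot\sigma-\frac{\kappa^2}2(1-\tau\cdot\sigma)+\kappa\xi(\sigma).
\]
By the Nishimori property, $\xi(\sigma^1)$ is standard normal. The variable $H(\sigma^0,\sigma^1)-G(\sigma^0)$ has exponential moment one, so its positive part is bounded in $L^2$. By Eq.~(\ref{e:ito}), $|\E G(\sigma^0)-ju/2|\le\ell\epsilon/2$. Using both signs of $j$, and $|\kappa|\le C\ell/\sqrt t$, we obtain
\begin{equation}
\label{e:V}
\sqrt V\le C\Big(\epsilon+\frac\ell t+\frac1{\sqrt t}+\frac{1+D}\ell\Big)
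\le C\Big(\epsilon+\delta^{1+\gamma}+\frac D{\sqrt N}\,\delta^{1-\gamma}\Big).
\end{equation}
Here $D^2=\max_\pm\Var G(\sigma^0)$, and we used $\delta\ge cN^{-1/4}$. Equation~(\ref{e:conc}) gives $D\le C\sqrt N$. Hence $\sqrt V\le C(\epsilon+\delta^{1-\gamma})$, and the same holds at the times $t\pm\ell$ and with $M-1$ patterns.

To improve the bound on $D$, we compare the barycentres $m,m'$ at two coupled times $t>t'$. The function $G$ is convex, and its gradient at $\sigma^0$ is $\kappa\sqrt{t'}\,m'$. Thus
\[
G(\sigma^1)\ge G(\sigma^0)+\kappa\sqrt{t'}\,(\sigma^1-\sigma^0)\cdot m'.
\]
The function $G$ depends only on the observations at time $t$, so $G(\sigma^1)$ and $G(\sigma^0)$ have the same mean. Since $\kappa<0$, it follows that $\E\,m\cdot m'\ge\E\,\sigma^0\cdot m'=\bar Q(M,t')$. Therefore
\[
\E|m-m'|^2\le\bar Q(M,t)-\bar Q(M,t')\le2\epsilon.
\]
This applies to both pairs of times, and also with $M-1$ patterns.

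Let $p,p'$ be the predictions at the two times based on $M-1$ patterns. The Efron--Stein and Poincar\'e inequalities give
\[
\Var G(\sigma^0)\le M\,\E(\ln p_y-\ln p_y')^2+\E|\sqrt t\,m-\sqrt{t'}\,m'|^2.
\]
In the first term we replace $p,p'$ by $g,g'$, using Eq.~(\ref{e:pg}) and the preliminary bound on $V$. Since $(\ln\Phi)'$ grows at most linearly, $\E(\ln g_y-\ln g'_y)^2\le C\epsilon$. We find $D^2\le CN(\epsilon+\delta)^{1/2}$. By Young's inequality, $\delta^{1-\gamma}(\epsilon+\delta)^{1/4}\le C(\epsilon+\delta^{1+\gamma})$ for $\gamma\le1/8$. Inserting this in Eq.~(\ref{e:V}) finishes the proof.
\end{proof}

\section{A statistical analysis of the transition}
\label{s:analysis}

How can these local estimates determine the law of $M_*$? We exchange the patterns, one at a time, for the auxiliary signal, at the rate which keeps the overlap constant. This reduces the problem to the independent sum in Eq.~(\ref{e:initial}). Most of the work consists in showing that the accumulated error is $o(\sqrt N)$, even close to the transition.

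\subsection{The thermodynamic limit}

We first need the formula of \cite{BKMMZ} for our enlarged ensemble, and include a short proof.

\begin{proposition}
\label{p:limit}
If $(M,t)/N\to(\alpha,\lambda)$, then
\begin{equation}
\label{e:hopf}
\frac{\bar S(M,t)}N\to s(\alpha,\lambda)=\max_{0\le u\le1}\Big\{\Sigma(u)-\alpha h(u)-\frac\lambda2(1-u)\Big\},
\end{equation}
and $R\le1+2\partial_\lambda^+s(\alpha,\lambda)+o(1)$ in probability.
\end{proposition}

\begin{proof}
Let $f$ be a locally uniform subsequential limit of $\bar S/N$. It is Lipschitz, convex in each variable, and bounded by $s_0$. By Eq.~(\ref{e:initial}) and convex duality, $f(0,\cdot)=s(0,\cdot)$.

Take $\ell=lN$ in Lemma~\ref{l:tail}. By Eq.~(\ref{e:conc}) and the Nishimori property, both $\Delta(\sigma^0)/N$ and $\Delta(\sigma^1)/N$ tend to $f(\alpha,\lambda+l)-f(\alpha,\lambda)$. Markov's inequality and $l\to0$ give $R\le1+2\partial_\lambda^+f+o(1)$ in probability. If $\lambda>0$ and $\partial_\lambda f$ exists, convexity gives $\E R\to u=1+2\partial_\lambda f$, and hence $R\to u$. Here $u>0$, since $\bar Q(M,t)\ge\bar Q(0,t)$.

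It follows that $\E\ln p_y\to-h(u)$. For $u<1$ this is Eq.~(\ref{e:mean}). For $u=1$ it follows from the identity
\begin{equation}
\label{e:arccos}
\E\,p_+p_-=\frac1{2\pi}\E\arccos R+o(1),
\end{equation}
which holds in general by the bivariate central limit theorem. By convexity in $M$, we conclude that
\begin{equation}
\label{e:hj}
\partial_\alpha f=-h(1+2\partial_\lambda f)
\end{equation}
at every interior point where both partial derivatives exist.

Since $h$ is concave, for each $u<1$ we have $\partial_\alpha f-A(u)\partial_\lambda f\ge-h(u)+A(u)(1-u)/2$ almost everywhere. Integrating from $(0,\lambda+\alpha A(u))$ to $(\alpha,\lambda)$ and using continuity, we get $f\ge s$.

For the converse, define $s$ on the whole plane by Eq.~(\ref{e:hopf}), and let $\tilde s$ be a fine mollification. As $s$ solves Eq.~(\ref{e:hj}) almost everywhere, Jensen's inequality gives $\partial_\alpha\tilde s\ge-h(1+2\partial_\lambda\tilde s)$. Suppose that $f>s$ at some point with $\alpha<T$. For small $\epsilon,\epsilon'>0$, the function
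\[
f-\tilde s-\frac\epsilon{T-\alpha}-\epsilon'\Big(\lambda+\frac1\lambda\Big)
\]
then has an interior maximum on $[0,T)\times(0,\infty)$. A convex function touched from above by a smooth one is differentiable at the contact point, so Eq.~(\ref{e:hj}) holds there. But $\partial_\alpha f\ge\partial_\alpha\tilde s+\epsilon/T^2$ and $\partial_\lambda f\le\partial_\lambda\tilde s+\epsilon'$. Since $-h$ is increasing and uniformly continuous, this is impossible for small $\epsilon'$.
\end{proof}

Fix now a regular $\alpha_0\le\alpha_c$ with maximiser $q$. The bracket in Eq.~(\ref{e:hopf}) is stationary at $u$ precisely on the line
\[
\Gamma_u:\quad\lambda=r(u)-\alpha A(u),\qquad\alpha,\lambda\ge0.
\]
On $\Gamma_q$, the bracket equals its value at $(\alpha_0,0)$ plus $(\alpha_0-\alpha)[h(u)-A(q)(1-u)/2]$. The added function is concave and maximal at $q$. Thus $q$ remains the unique non-degenerate maximiser in $[0,1)$ along $\Gamma_q$. The point $u=1$ ties with it only at $(\alpha_c,0)$. Near there, the bracket is negative for $u$ slightly below one, by Eq.~(\ref{e:sigma}).

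By compactness and the implicit function theorem, in a neighbourhood of $\Gamma_q$ there is a smooth critical point $u(\alpha,\lambda)$, whose critical value $s_*(\alpha,\lambda)$ satisfies
\begin{equation}
\label{e:branch}
s=\max\{s_*,0\},\qquad\partial_\alpha s_*=-h(u),\qquad\partial_\lambda s_*=-\frac{1-u}2.
\end{equation}
Along $\Gamma_u$, the function $s_*$ has constant slope $-h(u)+A(u)(1-u)/2\le-h(u)/2$ in $\alpha$. We fix a small $\eta_0$, and let $\cD$ be the compact set of points on the lines $\Gamma_u$ with
\[
s_*\ge0,\qquad|u-q|\le\eta_0(2-\alpha/\alpha_0).
\]
It lies inside this neighbourhood. Constants may now also depend on $\alpha_0$ and $\eta_0$.

\subsection{Absence of intermediate overlaps}

Where $s_*=0$, Proposition~\ref{p:limit} allows any overlap between $u$ and $1$. In fact only the two extremes occur.

\begin{proposition}
\label{p:gap}
If $(M,t)/N\to(\alpha,\lambda)\in\cD$ and $u=u(\alpha,\lambda)$, then $\liminf\bar Q\ge u$, and $\Prob(u+\kappa<R<1)\to0$ for every $\kappa>0$.
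\end{proposition}

\begin{proof}
We first show that $R\to u$ at all points of the neighbourhood with $s_*>0$. For $\lambda>0$ this was proved above. For $\lambda=0$, let $p'$ be the prediction at time $lN$, and $u'=u(\alpha,l)$. Convexity in $M$ and Eq.~(\ref{e:branch}) give
\[
\E\KL(p'\|p)=\E\ln p'_y-\E\ln p_y\to h(u)-h(u').
\]
Apply Pinsker's inequality and Eq.~(\ref{e:arccos}) at both times, and let $l\to0$. We get $\E\arccos R\to\arccos u$. Together with $R\le u+o(1)$, this forces $R\to u$.

Now let $s_*(\alpha,\lambda)=0$. The bound on $\bar Q$ follows from the first case by monotonicity in $M$. Lemma~\ref{l:isolated} excludes $1-c<R<1$. For $w=u+v(1-u)\in[u+\kappa,1-c]$, Eq.~(\ref{e:decay}) shows that $h(u,v)-(1-v)h(u)$ is bounded below by a positive constant. Choose $\eta$ small compared with this constant, and then $\epsilon$ small compared with $\eta$. It suffices to exclude $|R-w|\le\eta$ for each of finitely many such $w$.

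Remove the last $k=\lfloor\epsilon N\rfloor$ patterns. Call the resulting posterior $\pi'$ and its barycentre $m'$. Define $\Delta$ from $\pi'$, with $\ell=2kh(u)/(1-u)$. By Eq.~(\ref{e:branch}),
\[
s(\alpha-\epsilon,\lambda)=\epsilon h(u)+O(\epsilon^2),\qquad s(\alpha-\epsilon,\lambda+\ell/N)=O(\epsilon^2).
\]
Call $\sigma$ {\it typical} if $|m'\cdot\sigma-u|\le\eta$ and $\Delta(\sigma)\le-k[h(u)-\eta]$. With probability tending to one, $\sigma^0$ is typical, $|m'|^2$ is within $\eta$ of $u$, and $\pi'(\sigma^0)\ge e^{-k[h(u)+\eta]}$. By the Nishimori property, a sample from the {\it final} posterior is typical with the same probability as $\sigma^0$.

Let $\mathcal A$ be the set of typical $\sigma$ with $|\sigma\cdot\sigma^0-w|\le\eta$. Lemma~\ref{l:tail} gives
\[
\frac{\pi'(\mathcal A)}{\pi'(\sigma^0)}\le e^{k[(1-v)h(u)+C\eta]}.
\]
When the $k$ patterns are restored, $\sigma^0$ survives. By Lemma~\ref{l:survival}, the weight of $\mathcal A$ is multiplied by at most $e^{-k[h(u,v)-C\eta]}$. Hence its final posterior mass tends to zero in probability.
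\end{proof}

By compactness, these conclusions are uniform on $\cD$. Moreover, $-\ln\pi(\sigma^0)$ has mean $\bar S$ and variance at most $CN$. If $\bar S\ge K\sqrt N/2$, Chebyshev's inequality gives $\Prob(R=1)=\E\pi(\sigma^0)\le CK^{-2}+o(1)$. Using $|z|=2z_+-z$, we obtain, for fixed $K$ and uniformly on $\cD$,
\begin{equation}
\label{e:layer}
\bar S\ge K\sqrt N/2\quad\Longrightarrow\quad V/2\le\E|R-u|\le CK^{-2}+o(1).
\end{equation}

\subsection{Finite-size corrections}

For $(M,t)/N=(\alpha,\lambda)\in\cD$, put $u=u(\alpha,\lambda)$ and $t_\mu=t+(M-\mu)A(u)$. The points $(\mu,t_\mu)/N$, $0\le\mu\le M$, lie in $\Gamma_u\cap\cD$. We abbreviate $V_\mu=V_u(\mu,t_\mu)$.

\begin{proposition}
\label{p:rate}
For every $\epsilon\in(0,1]$ there is $K$ such that, for large $N$, at all points of $\cD$ with $Ns_*\ge K\sqrt N$,
\begin{equation}
\mathcal E(M,t):=|\bar S(M,t)-Ns_*|+\sum_{\mu<M}V_\mu\le\epsilon\sqrt N.
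\end{equation}
\end{proposition}

\begin{proof}
Compare both $(\mu,t_\mu)$ and $(\mu+1,t_{\mu+1})$ with $(\mu,t_{\mu+1})$. In Eqs.~(\ref{e:ito}) and (\ref{e:mean}) the terms linear in $\bar Q$ cancel, leaving
\[
\bar S(\mu+1,t_{\mu+1})-\bar S(\mu,t_\mu)=-h(u)+\tfrac12A(u)(1-u)+O(V_\mu+e_N).
\]
The main term is exactly the change of $Ns_*$. Together with Eq.~(\ref{e:initial}), this gives
\begin{equation}
\label{e:E}
\mathcal E(M,t)\le CNe_N+C\sum_{\mu<M}V_\mu.
\end{equation}

Fix $\gamma=\min\{c_0,1/8\}$. For large constants $\Lambda,L,K$, define
\[
d=\min\big\{t,\ Ns_*-K\sqrt N,\ N[\eta_0(2-\alpha/\alpha_0)-|u-q|]\big\},\qquad
\cB=\epsilon\sqrt N\,e^{\Lambda(\alpha-2\alpha_0)}\Big(1+\frac d{L\sqrt N}\Big)^{-\gamma}.
\]
We prove by induction on $M$ that $\mathcal E\le\cB$ wherever $d\ge0$. In what follows, $C$ and $c$ do not depend on $\epsilon,\Lambda,L,K$. The function $d$ is Lipschitz in $(M,t)$. Each of its three entries decreases at a positive rate along $\Gamma_u$. Denoting the values at $(\mu,t_\mu)$ by a subscript, we therefore have
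\[
d_\mu\ge d_{\mu+1}+c,\qquad\cB_\mu\le\cB\,e^{-\Lambda(M-\mu)/N},\qquad\cB\le\epsilon\sqrt N.
\]
Also $Ne_N=o(\cB)$ uniformly, which settles $M=0$.

Consider first the indices $\mu<M$ with $d_\mu<L\sqrt N$. There are at most $CL\sqrt N$ of them, and none unless $d<L\sqrt N$. The induction hypothesis gives $\bar S(\mu,t_\mu)\ge(K-1)\sqrt N$. So $V_\mu\le CK^{-2}+o(1)$ by Eq.~(\ref{e:layer}).

For the other indices we use Lemma~\ref{l:overlap} with $d_\mu$ in place of $d$. By induction, $|\bar S-Ns_*|\le C\cB_\mu$ at the points $(M',t')$ with $M'\in\{\mu-1,\mu\}$ and $|t'-t_\mu|\le cd_\mu$. For large $L$ we have $2\ell\le cd_\mu/2$. The function $\bar S$ is convex in $t$, and the second derivatives of $Ns_*$ in $(M,t)$ are $O(1/N)$. Difference quotients with step $w\le cd_\mu/2$ therefore give
\[
|\bar Q(M',t')-u|\le C\Big(\frac{\ell+w}N+\frac{\cB_\mu}w\Big),\qquad|t'-t_\mu|\le2\ell.
\]
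Take $w=\min\{\sqrt{N\cB_\mu},cd_\mu/2\}$, and note that $\ell/N\le C\delta^{1+\gamma}$. The lemma yields
\[
V_\mu\le C\Big[\frac{\cB_\mu}N+\frac{\cB_\mu^2}{d_\mu^2}+\Big(\frac{\sqrt N}{d_\mu}\Big)^{1+\gamma}\Big].
\]

Summing the two kinds of terms in Eq.~(\ref{e:E}), we arrive at
\[
\mathcal E(M,t)\le C\cB\Big[\frac1\Lambda+\frac1L+\frac{e^{2\Lambda\alpha_0}}\epsilon\Big(\frac1{L^\gamma}+\frac L{K^2}\Big)+o(1)\Big].
\]
Choosing $\Lambda$, $L$, $K$ and $N$ large, in this order, closes the induction.
\end{proof}

\subsection{Fluctuations of the entropy}

Let $t=0$, $M/N\to\alpha_0$ and $\sqrt N\,s_*(M/N,0)\to\infty$. We claim that
\begin{equation}
\label{e:clt}
\frac{\ln Z_M-Ns_*(M/N,0)}{\sqrt N}\Rightarrow\mathcal N(0,\cV(\alpha_0)).
\end{equation}
This contains part (c) of the theorem. By Proposition~\ref{p:rate}, $\sum_\mu V_\mu=o(\sqrt N)$.

Let $X_\mu$ be the value of $S-Ns_*$ at $(\mu,t_\mu)$, and condition on the observations at $(\mu,t_{\mu+1})$. We can write $X_{\mu+1}=X^\circ+U$ and $X_\mu=X^\circ+U'$, where $X^\circ$ is determined by these observations and
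\[
U=\ln p_y+h(u),\qquad U'=\int_{t_{\mu+1}}^{t_\mu}\Big(m\cdot d\tilde W+\frac{Q-u}2\,dt\Big).
\]
By Eqs.~(\ref{e:ito}) and (\ref{e:mean}), both conditional means equal $A(u)(Q-u)/2$ up to $O(V_\mu+e_N)$ in $L^1$. By Eq.~(\ref{e:second}) and the It\^o isometry, the conditional second moments are $v_{\rm out}(u)$ and $uA(u)$, up to $O((V_\mu+e_N)^{1/6})$ in $L^1$. The third moments are bounded. Hence $\phi_\mu=\E e^{i\theta X_\mu/\sqrt N}$ satisfies
\[
\phi_{\mu+1}=\Big(1-\frac{\theta^2}{2N}[v_{\rm out}(u)-uA(u)]\Big)\phi_\mu
+O\Big(\frac{V_\mu+e_N}{\sqrt N}+\frac{(V_\mu+e_N)^{1/6}}N\Big).
\]
The errors sum to $o(1)$. Since $t_0/N\to r=\alpha_0A(q)$, Eq.~(\ref{e:initial}) gives $\phi_0\to e^{-\theta^2v_{\rm in}(r)/2}$. This proves Eq.~(\ref{e:clt}), with the variance (\ref{e:var}).

For several target genes, give each its own auxiliary signal, and apply the same recursion to the joint characteristic function. The posterior factorises, and the initial values are independent. The mixed second moments of the variables $U'$ are negligible, because the innovations are independent. For two genes with barycentres $m,\hat m$, Jensen's inequality gives $\E(m\cdot\hat m)^2\le\E(\sigma^0\cdot\hat\sigma^0)^2=1/N$. The same bound holds for $m\cdot\hat\sigma^0$ and $\hat m\cdot\sigma^0$. By Eq.~(\ref{e:pg}) and the central limit theorem, the mixed second moments of the variables $U$ then vanish on average over $\mu$. The limits in Eq.~(\ref{e:clt}) are therefore independent.

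It remains to check that $\cV(\alpha_0)>0$. Removing one pattern at a time shows that
\[
\Cov\Big(\ln Z_M,\sum_{\mu\le M}|\sigma^0\cdot x^\mu|\Big)=M\Cov\big(\ln p_y,|\sigma^0\cdot x|\big),
\]
where $p$ is based on $M-1$ patterns. By Eqs.~(\ref{e:pg}) and (\ref{e:layer}), the last covariance tends to that of $|\zeta|$ and $\ln\Phi(q|\zeta|/\sqrt{1-q}+\sqrt q\,\zeta')$, with $\zeta'$ an independent copy of $\zeta$. This is positive, so $\Var\ln Z_M\ge cN$ by the Cauchy--Schwarz inequality. Burkholder's inequality and the bounded moments of $\ln p_y$ bound the fourth central moment by $CN^2$. Hence the limit law is not degenerate.

\subsection{Perfect reconstruction}

We now take $\alpha_0=\alpha_c$ and cross the window. Fix $z$ and a large $\omega>|z|+1$, and put
\[
M_0=\lfloor\alpha_cN-\omega\sqrt N\rfloor,\qquad M=\lfloor\alpha_cN+z\sqrt N\rfloor,\qquad k=M-M_0,\qquad\eta=\omega^{-3/2}.
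\]
Then $Ns_*(M_0/N,0)=h(q)\omega\sqrt N+O(\omega^2)$. Proposition~\ref{p:rate} and Eq.~(\ref{e:layer}) give $\E|R-q|\le C\omega^{-2}+o(1)$ at $(M_0,0)$. Let $m$ be the barycentre at this point. The statements below hold outside an event of probability $C\omega^{-1/2}+o(1)$. In particular, $|m|^2$ and $m\cdot\sigma^0$ are within $\eta$ of $q$.

The ratio $Z_M/Z_{M_0}$ is the conditional probability of the $k$ new outputs. The product $\prod_\mu g_{y^\mu}$, formed with $m$ and $u=q$, is another probability law for these outputs. Its quotient by $Z_M/Z_{M_0}$ thus has mean at most one. Markov's inequality and the law of large numbers give
\begin{equation}
\label{e:lower}
\ln Z_M\ge\ln Z_{M_0}-k[h(q)+C\eta].
\end{equation}

For the opposite direction, let $\mathcal A$ consist of the vectors that are error-free at $M_0$ and satisfy $|m\cdot\sigma-q|\le\eta$ and $\sigma\cdot\sigma^0\le q+\eta$. By the Nishimori property and Proposition~\ref{p:gap}, a sample from the posterior at $M$ lies in $\mathcal A\cup\{\sigma^0\}$, except with probability $C\omega^{-1/2}+o(1)$. So, by Markov's inequality, this set contains more than half of the $Z_M$ solutions. Lemma~\ref{l:survival} with $v=0$ then yields
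\begin{equation}
\label{e:upper}
Z_M<2(1+n),\qquad\text{with an integer }n\le Z_{M_0}e^{-k[h(q)-C\eta]}.
\end{equation}
If this bound on $n$ is below one, then $Z_M=1$.

We have $k\eta\le C\omega^{-1/2}\sqrt N$. Let $\omega\to\infty$ sufficiently slowly with $N$. By Eq.~(\ref{e:clt}),
\[
\frac{\ln Z_{M_0}-kh(q)}{\sqrt N}\Rightarrow\sqrt{\cV(\alpha_c)}\,\zeta-h(q)z.
\]
Up to events of vanishing probability, Eq.~(\ref{e:upper}) gives $Z_M=1$ when the left-hand side is negative, and Eq.~(\ref{e:lower}) gives $Z_M\to\infty$ when it is positive. Thus $\Prob(M_*\le M)$ and $\E[1/Z_M]$ both tend to $\Phi(z/w_c)$. Applying this to each target gene, with the joint form of Eq.~(\ref{e:clt}), completes the proof of part (a).

For part (b), let $Z'_M\ge Z_M$ count the error-free ternary vectors with at most $K_1$ non-zero entries. For $k_1<2/3$ there are at most $(N+1)|\cJ|$ such candidates. Given the patterns, an output sequence has probability $Z_M/|\cJ|$, and each candidate is error-free for at most one sequence. Hence $\E[Z'_M/Z_M]\le N+1$. On the event $Z_M=1$, at most $N^2$ competitors therefore remain, with probability tending to one.

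By Lemma~\ref{l:isolated}, each competitor satisfies $J\cdot J^0\le K_1-\eta_1N/2$. Since also $J\cdot J^0\le|J|^2$, its angle with $J^0$ is bounded below. A fresh pattern then eliminates it with probability at least $c$. This follows from the bivariate central limit theorem if $|J|$ is large, and from the asymptotic independence of $J\cdot x$ and $y$ if $|J|$ is bounded. So $C\ln N$ further patterns eliminate all competitors. This shift is invisible in Eq.~(\ref{e:main}), which proves (b).

\subsection{Diluted generators and the Ising perceptron}

We finish with part (d). For $\alpha\in[\alpha_1,\alpha_c]$, the maximisers in $[0,1)$ lie in a compact subinterval of $(0,1)$, increase with $\alpha$, and solve $\alpha=r(u)/A(u)$. The right-hand side is analytic and non-constant on $(0,1)$, so it has finitely many critical points in that subinterval. A degenerate maximiser is such a point, and two maximisers enclose one. Different values of $\alpha$ lead to different points. Thus only finitely many values fail to be regular.

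At $\alpha_c$, the maximisers are those of $\Sigma/h$. At a critical point of this ratio we have $r=A\Sigma/h$. Its second derivative there is negative precisely when
\begin{equation}
\label{e:stable}
ru'(r)\frac{A'(u)}{A(u)}=\beta\Big[\frac12+(1-u)\frac{B'(u)}{B(u)}\Big]<1,\qquad\beta:=\frac{ru'(r)}{1-u}.
\end{equation}
If this holds at all critical points in an interval, the interval contains at most one of them.

Consider first $k_2=0$ and $k_1\to0$. Put $L=\ln(1/k_1)$ and $\kappa=r/k_1$, so that the scalar observation is $\sqrt\kappa J+\zeta$. For $1/2<\theta<1$, the entropy of a law $(P_-,P_0,P_+)$ is at most $C_\theta[(P_+^\theta+P_-^\theta)P_0^{1-\theta}+\sqrt{P_+P_-}]$. Integration over the observation gives $H_r\le C_\theta k_1^\theta e^{-\theta(1-\theta)\kappa/2}$. Insert
\[
\kappa=\frac{2L}\theta+\frac2{\theta(1-\theta)}\ln\frac1{1-u}
\]
in $\Sigma(u)\le H_r+r(1-u)/2$. By Lemma~\ref{l:scalar},
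\[
\frac{\Sigma(u)}{h(u)}\le\frac{k_1}{\ln2}\Big[\frac L\theta\sqrt{1-u}+C_\theta\Big],
\qquad\text{whereas}\qquad\frac{\Sigma(0)}{h(0)}\ge\frac{k_1L}{\ln2}.
\]
Since $\theta$ may be close to one, all maximisers tend to zero and $\alpha_c\sim k_1L/\ln2$. They therefore satisfy $\kappa/L\to2/(\pi\ln2)<0.95$.

On the interval $\kappa\le0.95L$, the posterior probability $P$ of $J\ne0$ obeys $\E P^2\le Ck_1^2e^\kappa\le Ck_1^{1.05}$. Both the modulus of the posterior mean of $J$ and its posterior variance are at most $P$. Hence $u\le Ck_1^{0.05}$ and $ru'(r)\le CLk_1^{0.05}$, with absolute constants. As $A'/A$ is bounded near zero, Eq.~(\ref{e:stable}) holds on the whole interval, and $\alpha_c$ is regular.

Now let $k_1=1$. The posterior variance is at most one, so $\beta\le r$. Comparison with the best linear estimator gives $r\le u/(1-u)$. For $u\le1/2$, the left-hand side of Eq.~(\ref{e:stable}) is thus at most $u/[2(1-u)]+\sqrt u/4<1$. For $u>1/2$, the bracket is at most $1/2+\sqrt2/8<0.68$, and we need a bound on $\beta$. We have
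\[
1-u(r)=\int\frac{2\,dz}{1/\varphi(z-\sqrt r)+1/\varphi(z+\sqrt r)}.
\]
The integrand is jointly log-concave in $(z,\sqrt r)$, because sums of log-convex functions are log-convex. Marginals of log-concave functions are log-concave \cite{Pr}, so $1-u(r')\le(1-u)\exp\{-2\beta(\sqrt{r'/r}-1)\}$. At a critical point, Lemma~\ref{l:scalar} gives $H_r+r(1-u)/2=\Sigma=rh/A\ge r(1-u)$. Consequently,
\[
r(1-u)\le2H_r=\int_r^\infty(1-u(r'))\,dr'\le r(1-u)\Big(\frac1\beta+\frac1{2\beta^2}\Big).
\]
Hence $\beta\le(1+\sqrt3)/2<1.37$. Since $1.37\times0.68<1$, Eq.~(\ref{e:stable}) holds at every critical point. This completes the proof of the theorem.

\section{Conclusion and outlook}

We have determined the distribution of the number of patterns at which a diluted perceptron becomes identifiable. The replica threshold is correct up to a centred Gaussian term of order $\sqrt N$. The variance of this term has three parts: one from the estimation of a single coupling, one from the prediction of a single output, and a negative part from the auxiliary signal. For ternary generators with $k_1<2/3$, selecting the sparsest error-free vector reaches the same law as optimal inference with a known number of regulators.

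Some questions remain. We have not verified the regularity of $\alpha_c$ for every $(k_1,k_2)$, and our argument for small $k_1$ gives no explicit range. For a given generator, regularity is a condition on the single function $\Sigma/h$. Further, the theorem describes the ensemble of error-free vectors, and gives no efficient way of finding one. Belief propagation can remain in a metastable state beyond $\alpha_c$ \cite{BPWZ}, and its own transition needs a separate analysis.

A last direction concerns the whole network. The independence in part (a) suggests that reconstructing $N$ target genes simultaneously requires about $\alpha_cN+w_c\sqrt{2N\ln N}$ patterns. A proof would need moderate deviations for $M_*$, which we have not established.

\end{document}
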